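# On the Number of Values Needed to Represent a Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation group is $k$-representable if it is the full symmetry group of a function from $\{0,1\}^n$ to a set of $k$ values. It was once claimed that two values always do as well as any larger number. The Klein four-group is a counterexample, and it has since been conjectured that there are only a few others. In this paper, we study the question by reading a binary input as a set of elements that have symmetries of their own. We first disprove the conjecture. Transitive groups that need three values exist in every degree divisible by four, and for infinitely many $n$ there are $2^{\Omega(n^2)}$ groups of degree $n$ that need three values. We then show that the hierarchy nevertheless collapses: every representable group, of any degree, is $256$-representable. The same bound holds over every finite input alphabet.

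## 1. Introduction

Which groups of input permutations can be the exact symmetry group of a classifier on $\{0,1\}^n$, and how does the answer depend on the number of classes? With two classes, these are the automorphism groups of hypergraphs, also called *relation groups*. With arbitrarily many classes, they are the *orbit-closed* groups.

Clote & Kranakis (1991) stated that the two families coincide. Kisielewicz (1998) showed that the Klein four-group on four points needs three values. This left two questions. Are the exceptions sporadic? Does some fixed number of values suffice for all groups? Grech & Kisielewicz (2023) conjectured that all but a few orbit-closed groups are relation groups, which would answer both questions positively.

We settle both questions, starting from an idea of Maron et al. (2020). They compare two symmetries of a set of symmetric elements: the direct product, which transforms all elements in the same way, and the wreath product, which transforms them independently. Invariants computed separately for each element cannot tell these apart. A shared descriptor, in their case the sum of the elements, synchronizes the separate invariants, except on inputs where the descriptor degenerates.

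We use this idea twice. A sum with values in $\mathbb Z_3$ produces the new exceptions. For the upper bound, we attach the rest of the input to each element as a descriptor, and handle the symmetry that the descriptor retains by induction. The main difficulty is to store all the resulting colorings in one function without multiplying the number of values.

This paper makes two contributions:

1. We construct infinitely many groups that are 3-representable but not 2-representable.
2. We prove that $256$ values suffice for every representable group.

We do not determine the optimal constant, which lies between $3$ and $256$.

## 2. Previous work

**Symmetry groups of Boolean functions.** Dalla Volta & Siemons (2012) proved that primitive groups of degree at least $11$, other than alternating groups, are relation groups. They also treated several imprimitive classes. Grech & Kisielewicz (2014; 2023) studied abelian and simple groups, and Horváth et al. (2015) studied larger alphabets. Full wreath products of the Klein group have been proposed as further exceptions, but to our knowledge the Klein group itself has remained the only established one. We are not aware of an earlier bound on the number of values that is independent of the degree.

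**Orbits on subsets.** Comparing orbits on subsets of different sizes goes back to Livingstone & Wagner (1965). Our Lemma 4(ii) is the counting argument of Lovász (1972), Müller (1977) and Nash-Williams (1978), which Alon et al. (1989) developed for general group actions. The global linear constraint in Section 4 resembles the parity construction of Cai, Fürer & Immerman (1992).

## 3. Preliminaries

### 3.1. Notation and basic definitions

All sets and groups are finite. We identify $\{0,1\}^n$ with the subsets of an $n$-element set $\Omega$. The symmetry group of a coloring $f$ of these subsets is
$$S(f)=\{g\in\mathrm{Sym}(\Omega): f(gA)=f(A)\text{ for all }A\subseteq\Omega\}.$$
A group is *$k$-representable* if it equals $S(f)$ for some $f$ with at most $k$ values. It is *representable* if this holds for some $k$. Throughout, $\kappa=256$.

We write $Gx$ for an orbit and $G_x$ for a stabilizer, taken setwise when $x$ is a set. Given $G$, a permutation $g$ *respects* an object $x$ if $gx\in Gx$. A $G$-invariant coloring $f$ *resolves* $G$ if every $g\in S(f)$ respects every subset of $\Omega$. The values $f(\emptyset)$ and $f(\Omega)$ play no role in this definition.

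If $G=S(F)$ and $f$ resolves $G$, then every $g\in S(f)$ preserves $F$, so $S(f)=G$. It is therefore enough to construct resolving colorings.

### 3.2. Known tools

We call $\mathrm{Alt}(\Omega)$ and $\mathrm{Sym}(\Omega)$ *giants*. We use three published results.

- **Inclusion maps** (Gottlieb, 1966; Kantor, 1972). For $0\le i\le j\le d/2$, the linear map over $\mathbb Q$ that sends each $i$-subset of a $d$-set to the sum of its $j$-element supersets is injective.
- **Primitive groups** (Maróti, 2002). A primitive group of degree $n$ that is not a giant has order less than $50n^{\sqrt n}$.
- **Subgroup chains** (Cameron, Solomon & Turull, 1989). A strictly decreasing chain of subgroups of $S_n$ has fewer than $3n/2$ steps.

We also use a standard fact about double cosets. If $G\le K$, then the number of $G$-orbits inside $Kx$ equals the number of $K_x$-orbits on $K/G$.

**Lemma 1.** *Let $G\le W$, let $X,X'$ be $W$-sets, and let $\Phi:\mathbb Q^X\to\mathbb Q^{X'}$ be linear, injective and $W$-equivariant. If $g\in W$ respects every member of $X'$, then it respects every member of $X$.*

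*Proof.* Let $\sigma$ be the indicator of a $G$-orbit in $X$. The vector $\Phi\sigma$ is $G$-invariant, so $g$ fixes it. Hence $\Phi(g\sigma-\sigma)=0$, and $g\sigma=\sigma$. ∎

## 4. Groups that need three values

### 4.1. Sets of four-point elements

Let $\Omega=[m]\times[4]$, and view $A\subseteq\Omega$ as $m$ rows $A_1,\dots,A_m\subseteq[4]$. Label the three partitions of $[4]$ into two pairs by $\mathbb Z_3$. For a pair $C$, let $\lambda(C)$ be the label of the partition containing it. Each $h\in S_4$ acts on labels by
$$\lambda(hC)=\epsilon(h)\lambda(C)+b(h),\qquad \epsilon(h)\in\{\pm1\},\quad b(h)\in\mathbb Z_3.$$
All six affine maps occur, and the kernel of this action is the Klein group $V$.

Call $A$ *balanced* if every row has two points. For balanced $A$, define the descriptor
$$s(A)=\sum_{i=1}^m\lambda(A_i)\in\mathbb Z_3.$$
Let
$$N=\Big\{(h_1,\dots,h_m)\in S_4^m:\ \epsilon(h_i)=1\text{ for all }i,\ \ \sum_i b(h_i)=0\Big\}.$$
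For $P\le S_m$ acting on the rows, put $G(P)=N\rtimes P$.

### 4.2. Failure of two values

**Theorem 1.** *If $m\ge2$ and $P\le S_m$ is 2-representable, then $G(P)$ is 3-representable but not 2-representable.*

*Proof.* We first find the orbits of $N$. The group $V$ is transitive on the subsets of each size other than two, and it exchanges the two pairs in each partition.

Suppose $A$ and $A'$ have the same vector of row sizes. In each row of size two, mapping $A_i$ to $A_i'$ with $\epsilon(h_i)=1$ is possible and prescribes $b(h_i)=\lambda(A_i')-\lambda(A_i)$. In any other row, $b(h_i)$ can be chosen freely. So the $N$-orbit of an unbalanced set is determined by its row sizes, and that of a balanced set by $s(A)$.

*Three values suffice.* Write $P=S(F)$ with $F$ taking values in $\{0,1\}$. Define a function with values in $\mathbb Z_3$ by
$$f(A)=\begin{cases}s(A)&\text{if $A$ is balanced},\\ 1&\text{if $A$ consists of two points of one row},\\ F(T)&\text{if }A=T\times[4],\\ 0&\text{otherwise.}\end{cases}$$
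The cases are disjoint because $m\ge2$, and $f$ is $G(P)$-invariant.

Let $g\in S(f)$. The values on two-element sets force $g$ to preserve the partition into rows. The third case forces its row permutation to lie in $P$. After removing that permutation, $g=(h_1,\dots,h_m)$ satisfies
$$\sum_i\big(\epsilon(h_i)\lambda_i+b(h_i)\big)=\sum_i\lambda_i\qquad\text{for all }\lambda\in\mathbb Z_3^m.$$
This means that $g\in N$. Hence $S(f)=G(P)$.

*Two values do not suffice.* Let $f'$ be a two-valued $G(P)$-invariant function. On balanced sets it is a function of $s$, so it agrees at two residues $\alpha\ne\beta$. The reflection $x\mapsto\alpha+\beta-x$ exchanges these residues and fixes the third.

Choose $g=(h_1,\dots,h_m)$ with every $\epsilon(h_i)=-1$ and $\sum_i b(h_i)=\alpha+\beta$. It acts on $s$ by this reflection, so it preserves $f'$ on balanced sets. It preserves row sizes, so it also preserves $f'$ on unbalanced sets. Thus $g\in S(f')\setminus G(P)$. ∎

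**Relation to (Maron et al., 2020).** In their setting, the sum of the elements transforms predictably when all elements are transformed together, and not when they are transformed independently. The descriptor $s$ behaves this way under reflections of the labels. A nonconstant Boolean function of $s$ can exclude independent reflections, but a simultaneous reflection always survives.

### 4.3. Examples

Taking $P=S_m$ gives a transitive exception of degree $4m$ and order $12^m m!/3$. For $m=1$ this group is $V$.

To obtain many exceptions, let $l$ be odd and let $C\le\mathbb F_2^l$ be a linear code. On $l$ pairs of points, form a hypergraph with two kinds of edges: the union of the first $i$ pairs, for each $i$, and the transversal specified by each codeword. The edges of even size force every pair to be fixed. The automorphism group is therefore $C$, acting by swaps within pairs.

There are at least $2^{(l^2-1)/4}$ codes, and they give distinct groups $G(C)$ of degree $n=8l$. Even up to conjugacy, this is $2^{\Omega(n^2)}$ exceptions. For comparison, $S_n$ has $2^{O(n^2)}$ subgroups in total (Pyber, 1993).

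## 5. A uniform bound on the number of values

Given so many exceptions, one might expect other groups to need arbitrarily many values. We now show that this does not happen. We begin with two lemmas.

### 5.1. Synchronization

The first lemma assembles colorings that are chosen separately for each value of a descriptor $x$.

**Lemma 2.** *Let $G\le W$, and let $\mathcal X,Z$ be $W$-sets. Suppose each $x\in\mathcal X$ has a ground set $E_x\subseteq Z$, with $E_{wx}=wE_x$ for $w\in W$. Assume that every permutation group on each $E_x$ has a resolving $\kappa$-coloring. Then there is a $G$-invariant $\kappa$-coloring $\varphi$ of the pairs*
$$(x,T),\qquad \emptyset\ne T\subsetneq E_x,$$
*such that every $g\in W$ that preserves $\varphi$ and respects $x$ also respects $(x,T)$ for all $T\subseteq E_x$.*

*Proof.* For one $x$ in each $G$-orbit, choose a coloring $f_x$ that resolves the action of $G_x$ on $E_x$. Put $\varphi(\gamma x,\gamma T)=f_x(T)$ for $\gamma\in G$. This is well defined, and $\varphi(x,\cdot)$ resolves the action of $G_x$ for every $x$.

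If $gx=\gamma x$ with $\gamma\in G$, then $\gamma^{-1}g$ permutes $E_x$ and preserves $\varphi(x,\cdot)$. Hence $\gamma^{-1}gT\in G_xT$ for all $T\subseteq E_x$, as required. ∎

The pairs $(x,\emptyset)$ and $(x,E_x)$ need no color. These unused positions are what keeps the number of colors from growing in the induction.

### 5.2. Sets that are nearly half full

Let $H$ act on $\Omega$ and on a nonempty set $Y$. A nonempty $A\subseteq\Omega$ is *critical* if $H_B$ is transitive on $Y$ whenever $|B|<|A|$. Its *splitting number* is the number of $H_A$-orbits on $Y$, and its *defect* is $|\Omega|-2|A|$.

For $Y=H/G$, this says that $G$ and $H$ have the same orbits on all smaller sets. The splitting number is then the number of $G$-orbits in $HA$.

**Lemma 3.** *A critical set of defect at most $2$ has splitting number at most $\kappa$.*

*Proof idea.* If $H$ is intransitive or imprimitive, we pass to an orbit, a block or a set of blocks, without increasing the defect or decreasing the splitting number. In the primitive case, a large splitting number forces the group to have exponential order. The full proof is in Appendix A.

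### 5.3. The main theorem

**Theorem 2.** *Every permutation group has a resolving coloring with at most $256$ colors. In particular, every representable group is $256$-representable.*

*Proof idea.* We use induction on the degree. In the main case, $G$ permutes blocks, and we regard a subset as a set of elements, one in each block.

1. We complement blocks until each is at most half full. The choice of complemented blocks is a smaller instance of the problem.
2. The content of one block, with the other blocks attached as a descriptor, is another smaller instance.
3. Complementing a block also marks it, which gives these instances disjoint storage positions.
4. Marking degenerates for half-full blocks. Near that case, Lemma 3 bounds the remaining ambiguity.

The full proof is in Appendix B.

**Relation to (Maron et al., 2020).** Their synchronization argument needs a descriptor with trivial stabilizer, so some inputs must be excluded. An exact symmetry group depends on all inputs. Lemma 2 therefore allows an arbitrary stabilizer and passes it to the induction.

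### 5.4. Consequences

Writing colors as eight bits shows that any intersection of automorphism groups of hypergraphs on $\Omega$ is the intersection of at most eight such groups. The bound also extends to larger alphabets.

**Corollary 1.** *For every $q$, the group of coordinate permutations preserving a function on $[q]^n$ is also the symmetry group of a function on $[q]^n$ with at most $256$ values.*

*Proof.* By induction on $q$, we construct for any $G\le S_n$ an invariant $\kappa$-coloring whose symmetries respect all strings. The case $q=1$ is trivial.

A string in $[q]^n$ is a pair $(x,T)$. Here $x\in[q-1]^n$ is obtained by replacing $q$ with $q-1$, and $T\subseteq E_x=\{i:x_i=q-1\}$ records the replaced positions. Color the strings with $T=\emptyset$ by induction. Color those with $\emptyset\ne T\subsetneq E_x$ by Lemma 2, which applies by Theorem 2. Give all others a fixed color. A symmetry respects every $x$, and hence every $(x,T)$. ∎

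## 6. Conclusion

We have shown that two values fail for a large family of representable groups, while a fixed number of values represents all of them. Both results come from studying how a shared descriptor couples the symmetries of individual elements. We know of no group that needs four values, and whether three always suffice remains open.

---

# Supplementary material

## A. Proof of Lemma 3

**Lemma 4.** *Let $A$ be critical for $H$, with size $j$ and splitting number $r$. Put $n=|\Omega|$, and let $G\le H$ be the stabilizer of a point of $Y$.*

*(i) For each $a\in A$, we have $r\le |H_{A\setminus\{a\}}\,a|\le n-j+1$.*

*(ii) If $r\ge2$, then $n\ge2j$ and $|GA|\ge2^{j-1}$.*

*Proof.* (i) The group $H_{A\setminus\{a\}}$ is transitive on $Y$. Its subgroup fixing $a$ has index $|H_{A\setminus\{a\}}a|$, so it has at most that many orbits on $Y$. This subgroup lies in $H_A$. The second inequality holds because the orbit of $a$ avoids $A\setminus\{a\}$.

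(ii) Let $O_1=GA$, and let $O_2$ be another $G$-orbit in $HA$. Let $\psi_i(B)$ be the fraction of members of $O_i$ that contain $B$.

For $|B|<j$, the function $\psi_i$ is constant on $GB=HB$. Its sum over $HB$ is the number of members of $HB$ inside any one set of $HA$, which does not depend on $i$. Thus $\psi_1(B)=\psi_2(B)$. In contrast, $\psi_1(A)-\psi_2(A)=1/|O_1|$. For each $S\subseteq A$, inclusion–exclusion gives
$$\Pr_{A'\in O_1}[A'\cap A=S]-\Pr_{A'\in O_2}[A'\cap A=S]=\frac{(-1)^{|A\setminus S|}}{|O_1|}.$$
Taking $S=\emptyset$ shows that some $j$-set is disjoint from $A$. Also, each of the $2^{j-1}$ sets $S$ with $|A\setminus S|$ even is the intersection of $A$ with a member of $O_1$. ∎

*Proof of Lemma 3.* Take a counterexample with $n=|\Omega|$ minimal. Denote the size, defect and splitting number of $A$ by $j$, $t\le2$ and $r>\kappa$.

**Case 1: $H$ is intransitive.** Let $\Omega_i$ be its orbits, and put $t_i=|\Omega_i|-2|A\cap\Omega_i|$. Whenever $A\cap\Omega_i$ is nonempty, it is critical for $H_{A\setminus\Omega_i}$ acting on $\Omega_i$, with splitting number $r$. Lemma 4(ii) gives $t_i\ge0$ for these orbits, and this is trivial for the others. Since $\sum_i t_i=t$, any orbit meeting $A$ gives a smaller counterexample.

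**Case 2: $H$ is transitive and imprimitive.** Fix a nontrivial block system with blocks of size $d$. For $0\le v<d/2$, let $E_v^-$ and $E_v^+$ be the sets of blocks that meet $A$ in $v$ and $d-v$ points, respectively. Then
$$t=\sum_{v<d/2}(d-2v)\big(|E_v^-|-|E_v^+|\big).\tag{1}$$

Suppose $E_v^+\ne\emptyset$. Complement $A$ inside each block of $E_v^+$, obtaining $A_0$. The group $H_{A_0}$ acts on $E_v=E_v^-\cup E_v^+$. For $T\subseteq E_v$, let $A_0^T$ be $A_0$ complemented inside the blocks of $T$.

The set $A_0^T$ determines $T$, as the blocks containing $d-v$ of its points, and hence it determines $A_0$. Its stabilizer is therefore $(H_{A_0})_T$. Moreover, $|A_0^T|<j$ when $|T|<|E_v^+|$. So $E_v^+$ is critical for $H_{A_0}$ acting on $E_v$, with splitting number $r$ and defect $|E_v^-|-|E_v^+|$.

By Lemma 4(ii), every term of (1) is nonnegative. Any nonempty $E_v^+$ would thus have defect at most $2$ and give a smaller counterexample. We conclude that every block is at most half full.

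If $A$ meets every block, choose a block $u$ minimizing $v=|A\cap u|$. Then $d-2v\le2$. Let $H'$ be the stabilizer of $(A\setminus u,u)$. For $C\subseteq u$ with $|C|<v$, the set $(A\setminus u)\cup C$ has $u$ as its unique least-filled block. Its stabilizer is therefore $H'_C$. Hence $A\cap u$ is critical for $H'$ acting on $u$. Its splitting number is at least $r$, because $H'_{A\cap u}\le H_A$. This is again a smaller counterexample.

If $A$ misses a block, that block contributes $d$ to (1). Hence $d=2$, and every other block contains exactly one point of $A$. For $a\in A$, the set $A\setminus\{a\}$ misses exactly two blocks, so Lemma 4(i) gives $r\le4$. This is a contradiction.

**Case 3: $H$ is primitive.** Lemma 4(i) gives $257\le n-j+1\le n/2+2$, so $n\ge510$. Let $G$ be the stabilizer of a point of $Y$. It has the same orbits as $H$ on points and on two-element sets. It is therefore primitive on $\Omega$: for any $G$-invariant partition, the family of pairs lying within its parts is $H$-invariant.

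By Lemma 4(ii),
$$|GA|\ge2^{n/2-2}>50n^{\sqrt n}.$$
For the last inequality, the binary logarithm of the right side is below $210$ at $n=510$, and its ratio to $n$ decreases from there on. Maróti's bound now shows that $G$ induces a giant on $\Omega$. It is thus transitive on $j$-sets, giving $r=1$. This contradiction completes the proof. ∎

## B. Proof of Theorem 2

We use induction on $n=|\Omega|$. Any subset that is not explicitly colored receives color $1$.

### B.1. Small degree

Suppose $n\le\kappa^2$. For $1\le j\le n/2$, let $K_j\ge G$ be the group of permutations that respect every set of size less than $j$. Each $j$-set is critical for $K_j$ with $Y=K_j/G$. By Lemma 4(i), each $K_j$-orbit of $j$-sets contains at most $n$ orbits of $G$. If $j=n/2$, it contains at most $\kappa$, by Lemma 3.

Within each $K_j$-orbit, give the $G$-orbits distinct labels. For $j<n/2$, use labels in $[\kappa]^2$, and store the label of $A$ as the colors of $A$ and $\Omega\setminus A$. For $j=n/2$, use a single color.

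By induction on $j$, a symmetry of this coloring lies in $K_j$ and so respects all $j$-sets. Larger sets follow by complementation. From now on, $n>\kappa^2=2^{16}$.

### B.2. Groups of small order

Suppose $|G|<2^{n/4}$, and let $\ell$ be an integer with $n/4\le\ell\le n/2$. We claim that if $K\ge G$ has the same orbits as $G$ on $\ell$-sets, then it has the same orbits on all sets. Smaller sets are covered by Lemma 1 and the inclusion maps. A first disagreement at a size $j>\ell$ would give $|G|\ge2^{j-1}\ge2^{n/4}$ by Lemma 4(ii). This proves the claim.

Regard a color as eight bits. Start with $K=\mathrm{Sym}(\Omega)$, and go through the eight bits of each admissible size $\ell$. If $K$ and $G$ still have different orbits on subsets, the claim provides a $G$-orbit of $\ell$-sets that is not $K$-invariant. Store its indicator in the current bit, and replace $K$ by the stabilizer of that orbit in $K$. Otherwise, make the bit constant.

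There are at least $8(n/4-1)>3n/2$ available steps. By the bound on subgroup chains, the final $K$ has the same orbits as $G$. It is the symmetry group of the coloring, which therefore resolves $G$.

### B.3. Intransitive groups

Write $\Omega=\Omega_1\sqcup\Omega_2$, with both parts nonempty and $G$-invariant. Let $W=\mathrm{Sym}(\Omega_1)\times\mathrm{Sym}(\Omega_2)$. We store three colorings at disjoint positions.

- Color each singleton by the part that contains it.
- By induction, choose a resolving coloring for the action of $G$ on $\Omega_1$. For $\emptyset\ne A_1\subsetneq\Omega_1$, store the color of $A_1$ at $A_1\cup\Omega_2$.
- Apply Lemma 2 with the nonempty sets $A_1\subseteq\Omega_1$ as descriptors and with ground set $\Omega_2$. For $\emptyset\ne A_2\subsetneq\Omega_2$, store the color of $(A_1,A_2)$ at $A_1\cup A_2$.

A symmetry lies in $W$ and respects every $A_1$. It therefore respects every $A_1\cup A_2$ with $A_1\ne\emptyset$. Since it respects $\Omega_1\cup A_2$, it also respects $A_2$.

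### B.4. Transitive groups with at least three blocks

Suppose $G$ is transitive and preserves a partition $\mathcal B$ into $m\ge3$ blocks of size $d\ge2$. Let $W$ be the full stabilizer of this partition.

Call $A$ *reduced* if $|A\cap u|\le d/2$ for every block $u$. For reduced $A$, put
$$E(A)=\{u:|A\cap u|<d/2\},\qquad E_0(A)=\{u:A\cap u=\emptyset\}.$$
For $T\subseteq E(A)$, let $A^T$ be $A$ complemented inside the blocks of $T$. Every subset of $\Omega$ has a unique expression of this form, and the correspondence is $W$-equivariant.

Set $h=\max\{0,\lceil d/2\rceil-2\}$. A block $u$ is *central* for a reduced set $A$ if $|A\cap u|>h$. In that case, $A\cap u$ is nonempty and $d-2|A\cap u|\le2$. Let $z(A)$ be the number of central blocks. If $z(A)=0$, then $E(A)=\mathcal B$.

#### Construction

The coloring has four parts. All ground sets below have size at most $\max(m,d)<n$, so the induction hypothesis allows us to apply Lemma 2.

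**(a) Sets of blocks.** Apply Lemma 2 with the reduced sets $A$ as descriptors. Use ground set $E(A)$ if $z(A)\ge1$, and $E_0(A)$ if $z(A)=0$. For each nonempty proper subset $T$ of the ground set, store the color of $(A,T)$ at $A^T$.

**(b) Individual blocks.** Apply Lemma 2 with descriptors $(B,u)$, where $B$ is reduced, $z(B)=0$ and $u\in E_0(B)$. Use ground set $u$. For $\emptyset\ne C\subsetneq u$, put $c=|C|$ and store the color of $((B,u),C)$ as follows.

| Size of $C$ | Reduced set $A$ | $z(A)$ | Position |
|---|---|---|---|
| $c\le h$ | $B\cup C$ | $0$ | $A^{\{u\}}$ |
| $h<c\le d/2$ | $B\cup C$ | $1$ | $A^\emptyset$ |
| $d/2<c<d-h$ | $B\cup(u\setminus C)$ | $1$ | $A^{\mathcal B}$ |
| $c\ge d-h$ | $B\cup(u\setminus C)$ | $0$ | $A^{\mathcal B\setminus\{u\}}$ |

This assignment is injective. In the middle two rows, $u$ is the unique central block. In the outer rows, the superscript identifies $u$, and these two rows cannot collide because $m\ge3$.

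The assignment also avoids the positions of part (a). In the middle rows, the superscript is $\emptyset$ or all of $E(A)$. In the outer rows, $u\notin E_0(A)$, so neither $\{u\}$ nor $\mathcal B\setminus\{u\}$ is a proper subset of $E_0(A)$.

**(c) Several central blocks.** Let $K_j$ be the group of all $g\in W$ that respect every $B^T$ with $B$ reduced, $z(B)\ge1$ and $|B|<j$. It contains $G$.

*Claim.* If $A$ is reduced, $z(A)\ge2$ and $|A|=j$, then $K_jA$ contains at most $\kappa$ orbits of $G$.

To prove this, choose a central block $u$. Let $H$ be the stabilizer of $(A\setminus u,u)$ in $K_j$, and let $Y=K_j/G$. For $C\subseteq u$ with $|C|<|A\cap u|$, put $B=(A\setminus u)\cup C$.

The set $B$ is reduced, has size less than $j$, and still has a central block. Also, $u\in E(B)$. By the definition of $K_j$, the stabilizer of $B^{\{u\}}$ in $K_j$ is transitive on $Y$. This stabilizer is $H_C$.

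Thus $A\cap u$ is critical for $H$ acting on $u$, and its defect is at most $2$. By Lemma 3, $H_{A\cap u}$ has at most $\kappa$ orbits on $Y$. The same holds for the larger group $(K_j)_A$, proving the claim.

Within each such orbit $K_jA$, give the $G$-orbits distinct colors. Store the color of $A$ at $A^{E(A)}$. Part (a) does not use this position, and part (b) only uses reduced sets with $z\le1$.

**(d) The partition.** A pair $A$ of points from different blocks is reduced and has $z(A)\in\{0,2\}$. Moreover, $E(A)\ne\emptyset$ because $m\ge3$. Its position $A^\emptyset$ is therefore still unused.

If $d\ge7$, then $h\ge2$, so pairs within a block are also unused and receive color $1$. If $d\le6$, these pairs form at most $d-1\le5$ orbits, since $G$ is transitive. In either case, some color appears on no pair within a block. Give that color to all pairs of points from different blocks.

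#### Verification

The resulting coloring $f$ is $G$-invariant. Let $g\in S(f)$. Part (d) gives $g\in W$. All storage maps are $W$-equivariant, so $g$ preserves the colorings of parts (a), (b) and (c).

*Step 1: $g$ respects every reduced $A$ with $z(A)\le1$.* Use induction on the number of blocks that $A$ meets, starting from $A=\emptyset$. Choose a block $u$ that meets $A$, taking the central block if there is one. Put $B=A\setminus u$, so that $z(B)=0$.

By induction, $g$ respects $B$. By part (a), it respects $(B,u)$. By part (b), it respects $((B,u),A\cap u)$, and hence $A$.

*Step 2: $g$ respects every $A^T$ with $z(A)\ge1$.* Use induction on $j=|A|$. If $z(A)=1$, then $g$ respects $A$ by Step 1.

If $z(A)\ge2$, the induction hypothesis gives $g\in K_j$. The sets $A$ and $gA$ then lie in one $K_j$-orbit and have the same color in part (c). So $g$ respects $A$ in this case too. In both cases, part (a) shows that $g$ respects every $A^T$.

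*Step 3: $g$ respects every $A^T$ with $z(A)=0$.* For $A=\emptyset$, this follows from part (a), since $E_0(\emptyset)=\mathcal B$. Otherwise, let $v=\max_u|A\cap u|$, so $1\le v\le h$. Then $h+1<d/2$. Put $e=h+1-v$.

Let $X$ and $X'$ be the families of all sets $B^T$ whose reduced set $B$ has largest block intersection of size $v$ and $h+1$, respectively. Define $\Phi:\mathbb Q^X\to\mathbb Q^{X'}$ by sending $B^T$ to the sum of the sets $(B')^T$, where $B'$ is obtained from $B$ by adding exactly $e$ points in every block.

This map is $W$-equivariant. Decompose its domain according to $T$ and the vector $(|B\cap u|)_u$. Different summands have images with disjoint supports. On each summand, $\Phi$ is a tensor product of injective inclusion maps. Hence $\Phi$ is injective.

By Step 2, $g$ respects every member of $X'$. By Lemma 1, it respects every member of $X$. This completes the proof that $f$ resolves $G$.

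### B.5. The remaining groups

It remains to treat transitive groups of degree $n>2^{16}$ that have no nontrivial system of three or more blocks. In this range,
$$2\big(50n^{\sqrt n}\big)^2<2^{n/4}.\tag{2}$$

If $G$ is primitive and a giant, the constant coloring resolves it. If it is primitive and not a giant, Maróti's bound and (2) place it under B.2.

Otherwise, $G$ has two blocks $u,u'$ of size $d=n/2$. Let $M$ be the subgroup of index two that preserves each block, and let $P$ be the group it induces on $u$. The group $P$ is primitive, since a nontrivial block for $P$ would give a system of at least four blocks for $G$. If $P$ is not a giant, then $|G|\le2|P|^2<2^{n/4}$, and B.2 applies.

Suppose that $P$ is a giant. The kernel of $M$ on $u'$ embeds as a normal subgroup of $P$. It is therefore trivial or contains $\mathrm{Alt}(u)$.

If the kernel is trivial, then by conjugation $M$ acts faithfully on both blocks, as $A_d$ or $S_d$. Since $d>6$, these actions are equivalent through a unique $M$-equivariant bijection $u\to u'$. The group $G$ normalizes $M$, so it preserves this matching. The matching is a system of $d\ge3$ blocks of size two, which we have excluded.

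Hence $G$ contains $\mathrm{Alt}(u)\times\mathrm{Alt}(u')$ and an element exchanging the blocks. The $G$-orbit of $A$ is then determined by the unordered pair of sizes $|A\cap u|$ and $|A\cap u'|$. Give color $2$ to the pairs of points from different blocks. Every symmetry of this coloring preserves the partition, and so respects every subset. This completes the induction and the proof of Theorem 2. ∎
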